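# Two Sources and Three Rounds: Optimal Advice Acquisition for Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for learning-to-defer with advice is trained by buying advice on labeled records. Montreuil et al. (2026) compare buying all $K$ sources on a few records with buying fewer sources on many. We ask how many sources per record, and how many rounds of purchases, are needed to match full training at the same budget. Under a Bernstein condition, one source does not suffice in general and two do. The number of rounds depends sharply on the form of the condition. If it holds on average over inputs, we determine the minimax excess risk for every number of sources and rounds. Each round takes the square root of the overhead, so about $\log_2\log K$ rounds are necessary and sufficient. If it holds at each input, the overheads with one, two and three rounds are $K$, $\sqrt{\log K}$ and $1$. These rates are tight up to constant factors and do not depend on the number of experts.

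## 1 Introduction

Information bought for training is often rationed record by record. A patient can undergo only a few tests, and a bank may be allowed to open only a few groups of sensitive attributes per customer. Requests are also placed in batches, because answers take time to arrive. The learner must therefore decide which sources to observe together before knowing which of them matter.

Montreuil et al. (2026) introduce learning-to-defer with advice, in which a policy selects an expert and a source for that expert. They reduce the variance caused by missing advice by comparing each action with a fixed *reference*, an expert that uses no advice and is always observed. Their experiments mostly favor spreading a budget thinly across records. Their analysis takes the acquisition rule as given. We study the best possible rule.

The difficulty is that two good actions may be much closer to each other than to the reference. They are then best distinguished on records where both are observed. A given source appears in a random pair with probability of order $1/K$, but a given pair appears with probability of order $1/K^2$. To avoid losing a factor $K$, the learner must discover which sources to pair.

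A natural strategy uses each round's policy as the reference for the next round. This takes about $\log_2\log K$ rounds, and we prove that it is optimal under the usual Bernstein condition. Under the pointwise version of that condition, a different strategy needs only three rounds. It learns a ranking of the sources and compares each source with a *panel* of sources ranked above it.

The table gives the order of the minimax risk divided by that of full training. It assumes a large budget and makes no assumption on the quality of the reference.

| Two sources per record | 1 round | 2 rounds | 3 rounds | $R\ge3$ rounds |
|---|---|---|---|---|
| Global condition | $K$ | $K^{1/2}$ | $K^{1/4}$ | $K^{2^{1-R}}$ |
| Pointwise condition | $K$ | $\sqrt{\log K}$ | $1$ | $1$ |

The two conditions give the same rates with full training, with one source per record, and with one round. They separate only when the learner can adapt which sources it observes together.

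**Contributions.** **(i)** We determine what a fixed reference can achieve with one source per record. **(ii)** Under the global condition, we find the minimax risk jointly in the budget, the sources per record, the rounds and the reference quality. **(iii)** Under the pointwise condition, we show that two sources and three rounds match full training. **(iv)** We prove that two rounds lose exactly a factor of order $\sqrt{\log K}$.

## 2 Related Work

Montreuil et al. (2026) prove that inverse-probability weighting preserves their population objective, and they quantify the variance removed by a reference. DeSalvo et al. (2025) reduce the number of expert queries used to train a deferral rule.

The closest statistical results concern prediction with limited expert advice. Saad and Blanchard (2021) show that one observation per record forces slow rates, while two give excess risk $\widetilde O(K^2/T)$ from $T$ records. Saad and Blanchard (2023) obtain linear dependence on $K$ by centering losses at a randomly drawn expert, whose distribution is updated after every record. Thune and Seldin (2018) also use a second observation for centering, and Saad, Blanchard and Verzelen (2023) exploit joint observations in best-arm identification. The value of a second observation, and the idea of a learned reference, come from these works. They compete with $K$ fixed actions and do not limit adaptivity. Lee et al. (2026) study paired observations with contexts under a passive design.

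Batched bandits need order $\log\log T$ batches for optimal cumulative regret (Perchet et al., 2016; Gao et al., 2019). Rounds also trade against comparisons in maximum finding (Valiant, 1975) and dueling bandits (Agarwal et al., 2022). Here exploration incurs no regret, and the costs themselves are observed. Our lower bounds use a chain of hidden keys, in the spirit of pointer chasing (Nisan and Wigderson, 1993).

Erez et al. (2026) run multiplicative weights on uniformly explored data to build a low-variance design for sparse contextual bandits. Our algorithms share this organization. Our update combines the specialists rule of Freund et al. (1997) with the linear update of Cesa-Bianchi et al. (2007). The final selection uses logarithmic smoothing (Sakhi et al., 2024).

## 3 Preliminaries

We use the model of Montreuil et al. (2026). A record consists of an input $X$, a label $Y$ and advice $A^1,\dots,A^K$, with $K\ge2$. An action $(j,k)$ gives source $k\in[K]_0=\{0,\dots,K\}$ to a fixed expert $j\in[J]$, where $k=0$ means no advice. Its cost $c_{j,k}$ is the task loss plus known fees, rescaled to $[0,1]$. Acquiring source $k$ on a labeled record reveals $c_{1,k},\dots,c_{J,k}$. Source $0$ is free. Put $K_+=K+1$.

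**Policies and the reference.** A policy $\pi$ maps inputs to actions and incurs cost $c_\pi=c_{\pi(X)}$. Let $\mathcal H$ be a class of policies with $\log|\mathcal H|\le d$, where $d\ge1$. Let $\pi^\star$ minimize expected cost in $\mathcal H$. Write $c_\star$ for its cost, $k^\star=k^\star(X)$ for its source, and
$$\Delta(\pi)=\mathbb E[c_\pi-c_\star].$$
A fixed no-advice action $i_0$ is the reference. We measure its quality by a number $\nu\le1$ such that
$$\mathbb E[(c_{i_0}-c_\star)^2]\le\nu. \tag{1}$$
The choice $\nu=1$ imposes no restriction.

**Noise conditions.** The *global* Bernstein condition (Bartlett and Mendelson, 2006) is
$$\mathbb E[(c_\pi-c_\star)^2]\le\kappa\,\Delta(\pi)\qquad\text{for all }\pi\in\mathcal H. \tag{G}$$
The *pointwise* condition is
$$\mathbb E[(c_i-c_\star)^2\mid X]\le\kappa\,\mathbb E[c_i-c_\star\mid X]\qquad\text{a.s., for every action }i. \tag{P}$$
Condition (P) implies (G). For example, (P) holds with binary labels, 0–1 loss and zero fees if $|2\Pr(Y=1\mid X,A)-1|\ge1/\kappa$ and $\pi^\star$ produces the Bayes prediction given $(X,A)$.

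We fix $\kappa\ge17$, although the upper bounds need only $\kappa\ge1$. Constants hidden by $\lesssim$ and $\asymp$ depend only on $\kappa$.

## 4 Acquiring Advice in Rounds

### 4.1 Protocol and Minimax Risk

**Definition 1 (Learner).** An $(m,R)$-learner receives the inputs and labels of $n\ge Q$ independent, identically distributed records. In each of $R$ rounds, it chooses records on which it has made no earlier request and requests at most $m$ paid sources on each. Answers arrive at the end of the round. It makes at most $Q$ requests in total and outputs any policy $\widehat\pi$.

Requests may depend on all labels and all no-advice outcomes. The learner knows $\kappa$ and $\nu$. Define
$$\mathfrak R_{\rm G}(m,R)=\sup_{\text{experts, fees, }\mathcal H}\ \inf_{\text{learners}}\ \sup_{\text{laws satisfying (1), (G)}}\mathbb E\,\Delta(\widehat\pi),$$
and define $\mathfrak R_{\rm P}$ in the same way using (P). Put
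$$u=\frac{Kd}{Q},\qquad D=\min\Big\{\frac{K^2}{m^2},\frac{\nu}{u}\Big\}.$$
We assume $u\le\nu$ throughout. The lower bounds also assume
$$d\ge C_0\log K\cdot\log(K\log n) \tag{2}$$
for a universal constant $C_0$. They hold already with one expert, 0–1 loss, zero fees and a class containing the Bayes policy.

### 4.2 Limitations of a Single Reference

We begin with the two extremes.

**Theorem 1 (Full training and one source per record).** *For every $R\ge1$ and $\mathfrak R\in\{\mathfrak R_{\rm G},\mathfrak R_{\rm P}\}$,*
$$\mathfrak R(K,R)\asymp u,\qquad \mathfrak R(1,R)\asymp\sqrt{\nu u}.$$

Thus one source per record matches full training only when $\nu\lesssim u$. No choice of surrogate or acquisition rule removes this restriction.

With two sources, the learner can buy the source chosen by its current policy and use that policy as the reference. By (G), a reference with excess risk $e$ has quality $\kappa e$. The next round then gives excess risk of order $\sqrt{ue}+u$. This recursion cannot be improved.

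**Theorem 2 (Global condition).** *For all $2\le m\le K$ and $R\ge1$,*
$$\mathfrak R_{\rm G}(m,R)\asymp u\,D^{2^{-R}}.$$

The constants do not depend on $R$. For $D\ge2$, matching full training therefore takes $\log_2\log D\pm O(1)$ rounds. In the hard problems, the inputs form a sequence of levels. The best policy at one level determines which pair of sources should be compared at the next. The proofs of both theorems are in Appendices A and B.

### 4.3 Reference Panels

#### 4.3.1 Learning costs relative to a panel

We now give each source its own references. A *panel design* specifies a baseline policy $\pi_0$ and, at each input:

- a distribution $p$ on $[K]_0$ with $p_k\ge1/(2K_+)$;
- for each source $k$, a possibly empty panel $\mathcal P_k\subseteq[K]_0$;
- for each $l\in\mathcal P_k$, a convex combination $\widetilde c_{k,l}$ of $c_{1,l},\dots,c_{J,l}$.

**Definition 2 (Panel round).** On each of $T$ fresh records, draw $k_1\sim p$, request it, and toss a fair coin.

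- On heads with $\mathcal P_{k_1}\neq\emptyset$, also request a uniform $l\in\mathcal P_{k_1}$. Set $g(j,k)=2\cdot\mathbf 1\{k=k_1\}(c_{j,k}-\widetilde c_{k,l})/p_k$.
- On heads with $\mathcal P_{k_1}=\emptyset$, also request the source of $\pi_0$. Set $g(j,k)=2\cdot\mathbf 1\{k=k_1\}(c_{j,k}-c_{\pi_0})/p_k$.
- On tails, also request the source of $\pi_0$. Set $g(j,k)=2(\widetilde c_{k,k_1}-c_{\pi_0})/(|\mathcal P_k|p_{k_1})$ if $k_1\in\mathcal P_k$, and zero otherwise.

For a step size $\eta$, return a maximizer over $\mathcal H$ of $\sum_t\log\big(1-\eta\, g_t(\pi(X_t))\big)$.

Heads compares an action with its panel, and tails compares the panel with the baseline. Only the panel of the optimal source needs to be good. Write $\mathcal P=\mathcal P_{k^\star}$ and
$$\delta_l=\mathbb E[(\widetilde c_{k^\star,l}-c_\star)^2\mid X],\qquad \delta_{\rm b}=\mathbb E[(c_{\pi_0}-c_\star)^2\mid X],$$
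with the design held fixed. Define $\Psi=2\delta_{\rm b}/p_{k^\star}$ if $\mathcal P$ is empty, and otherwise
$$\Psi=\frac{2}{|\mathcal P|\,p_{k^\star}}\sum_{l\in\mathcal P}\delta_l+\frac4{|\mathcal P|^2}\sum_{l\in\mathcal P}\frac{\delta_l+\delta_{\rm b}}{p_l}. \tag{3}$$

**Lemma 1 (Panel round).** *Suppose $\mathbb E\Psi\le V$, where the expectation includes the earlier data used to build the design. With $\eta=\min\{1/(8K_+),\sqrt{d/(TV)}\}$,*
$$\mathbb E\,\Delta(\widehat\pi)\lesssim\sqrt{Vd/T}+Kd/T.$$

To match full training, we therefore need $V\lesssim Ku$.

#### 4.3.2 Learning a ranking of the sources

**Definition 3 (Ranking round).** On each of $T$ fresh records, request a set $S\subseteq[K]_0$ of size one or two, drawn with probability $\rho(S\mid X)$. Once the answers arrive, process the records in order, starting from uniform weights $w$ on $\mathcal H$. A policy is *awake* on a record if its source lies in $S$. Let $\bar c$ be the weighted mean cost of the awake policies. Update only those policies, by
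$$w(\pi)\leftarrow w(\pi)\Big(1+\frac{\bar c-c_\pi}{2\kappa}\Big).$$
Return the weights held before a uniformly chosen record.

At any input, rank the sources by the total weight of the policies choosing them, in decreasing order with ties broken by index. Write $l\preceq k$ if $l$ is ranked no later than $k$. Let $\widetilde c_l$ be the weighted mean cost of the policies choosing $l$, with $\widetilde c_l=c_{1,l}$ if there are none.

**Lemma 2 (Ranking round).** *Under (P), for a fresh record,*
$$\mathbb E\sum_{l\preceq k^\star}\rho(\{l,k^\star\}\mid X)\,(\widetilde c_l-c_\star)^2\le\frac{8\kappa^2d}{T}.$$

With uniform pairs and $T\asymp Q$, the *sum* of the squared distances from the optimum to all sources ranked above it is $O(Ku)$. Hence a late rank for the optimal source means that the earlier sources are good references on average.

#### 4.3.3 Guarantees

Sampling the source of rank $i$ with probability proportional to $1/i$ exploits this bound and loses only a harmonic sum. A third round removes that loss. We group the first ranks into dyadic blocks and learn a second ranking inside each block. A block of size $s$ then needs sampling mass of order $(s/K)\log(eK/s)$, and these masses have a bounded sum.

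**Theorem 3 (Pointwise condition).** *Let $2\le m\le K$.*

*(a) $\mathfrak R_{\rm P}(m,1)\asymp u\sqrt D$.*

*(b) $\mathfrak R_{\rm P}(m,2)\lesssim u\sqrt{\log K}$. If $\nu=1$ and $u\le K^{-3}$, then $\mathfrak R_{\rm P}(2,2)\asymp u\sqrt{\log K}$.*

*(c) $\mathfrak R_{\rm P}(m,R)\asymp u$ for every $R\ge3$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 5 Conclusion

Two sources per record can match full training at the same budget, provided the learner adapts its references. The worst case takes about $\log_2\log K$ rounds under the global Bernstein condition and exactly three under the pointwise condition. These are statements about rates. They are compatible with the gains that Montreuil et al. observe for limited training with four sources.

Our algorithms enumerate the policy class, and our protocol does not revisit records. The two-round pointwise rate is shown to be tight only in the regime of Theorem 3(b). Its exact dependence on $m$ and $\nu$ remains open.

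# Appendix

Appendix A proves all upper bounds. Appendix B proves a general lower bound for problems with hidden keys and applies it to each theorem.

## A Upper Bounds

Different steps use disjoint, predetermined sets of records. If a step's budget is below $2Kd$, the bound claimed for it is trivial because costs lie in $[0,1]$. Otherwise, rounding its number of records changes only constants.

### A.1 Proof of Lemma 1

Condition on the design and put $G_t(\pi)=g_t(\pi(X_t))$. Averaging over the requests gives $\mathbb E[g(j,k)\mid\text{record}]=c_{j,k}-c_{\pi_0}$, because the panel averages from heads and tails cancel. Thus $\mathbb EG_t(\pi)=\Delta(\pi)+\mu$, where $\mu=-\Delta(\pi_0)$.

Also $|G_t|\le4K_+$. Squaring each case of Definition 2 and using
$$(\widetilde c-c_{\pi_0})^2\le2(\widetilde c-c_\star)^2+2(c_{\pi_0}-c_\star)^2$$
gives $\mathbb EG_t(\pi^\star)^2\le\mathbb E\Psi$.

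Let
$$W_\pi=\sum_t\log(1-\eta G_t(\pi))+\eta T(\Delta(\pi)+\mu).$$
Independence and $1-z\le e^{-z}$ give $\mathbb Ee^{W_\pi}\le1$. Hence $\mathbb E\max_\pi W_\pi\le d$. By the definition of $\widehat\pi$ and the inequality $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$,
$$\mathbb E\sum_t\log(1-\eta G_t(\widehat\pi))\ge-\eta T\mu-\eta^2T\,\mathbb E\Psi.$$
Therefore $\mathbb E\Delta(\widehat\pi)\le d/(\eta T)+\eta\,\mathbb E\Psi$. Average over the design and substitute $\eta$. ∎

### A.2 Proof of Lemma 2

The update keeps the weights positive and preserves their sum. Thus $\log w(\pi^\star)$ increases by at most $d$ in total.

Condition on the current weights, the input and $S$. If $k^\star\notin S$, the increment is zero. Otherwise, let $V_S$ be the weighted average of $\mathbb E[(c_\pi-c_\star)^2\mid X]$ over awake policies. Condition (P) gives $\mathbb E[\bar c-c_\star]\ge V_S/\kappa$. Jensen's inequality gives $\mathbb E[(\bar c-c_\star)^2]\le V_S$. Consequently,
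$$\mathbb E\log\Big(1+\frac{\bar c-c_\star}{2\kappa}\Big)\ge\frac{V_S}{2\kappa^2}-\frac{V_S}{4\kappa^2}=\frac{V_S}{4\kappa^2}\ge0.$$
If $S=\{l,k^\star\}$ with $l\preceq k^\star$, the policies choosing $l$ carry at least half of the awake weight. By Jensen's inequality again, $V_S\ge\frac12\mathbb E[(\widetilde c_l-c_\star)^2\mid X]$. Take expectations, sum over records and divide by $T$. ∎

### A.3 One round

**Using the free reference.** Apply Lemma 1 with $\pi_0\equiv i_0$, uniform $p$ and empty panels. Each record uses at most one paid source, and $\mathbb E\Psi\le2K_+\nu$. With budget $q$, this gives
$$\mathbb E\Delta(\widehat\pi)\lesssim\sqrt{\nu Kd/q}+Kd/q. \tag{4}$$

**Using $m\ge2$ random sources.** Request a uniform $m$-subset $S_t\subseteq[K]$ on each of $T=\lfloor q/m\rfloor$ records. Any two sources $k,l\in[K]_0$ are both observed with a known probability $\rho_{kl}\ge\rho_0:=m^2/(2K^2)$. If $\pi,\pi'$ choose sources $k,l$ on record $t$, set
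$$G_t(\pi,\pi')=\mathbf 1\{k,l\in S_t\cup\{0\}\}\,(c_\pi-c_{\pi'})/\rho_{kl}.$$
Let $\bar G$ be the average over records, and choose $\widehat\pi\in\mathcal H$ to minimize $\max_{\pi'\in\mathcal H}\bar G(\pi,\pi')$.

The variable $G_t(\pi,\pi^\star)$ has mean $\Delta(\pi)$ and magnitude at most $1/\rho_0$. Under (G), its second moment is at most $\kappa\Delta(\pi)/\rho_0$. Take $\eta=\rho_0/(2\kappa)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$\mathbb Ee^{-\eta G_t(\pi,\pi^\star)}\le e^{-\eta\Delta(\pi)/2}.$$
Thus $W=\max_\pi[\Delta(\pi)/2-\bar G(\pi,\pi^\star)]$ satisfies $\mathbb EW\le d/(\eta T)$. By the choice of $\widehat\pi$ and the antisymmetry of $\bar G$,
$$\Delta(\widehat\pi)/2\le W+\bar G(\widehat\pi,\pi^\star)\le W+\max_\pi\bar G(\pi^\star,\pi)\le2W.$$
Hence
$$\mathbb E\Delta(\widehat\pi)\lesssim K^2d/(mq). \tag{5}$$
Equations (4) and (5) prove the upper bounds in Theorems 1 and 3(a). ∎

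### A.4 Upper bound in Theorem 2

Give round $r$ the budget $2^{r-R-1}Q$. We show by induction that its output satisfies
$$\mathbb E\Delta(\widehat\pi_r)\le ue_r,\qquad e_r=C_1\,2^{R-r}D^{2^{-r}}.$$
For $r=1$, use whichever of (4) and (5) has the smaller bound.

For $r\ge2$, use a panel round with baseline $\widehat\pi_{r-1}$, uniform $p$ and empty panels. By (G), $\mathbb E\Psi\le2K_+\kappa ue_{r-1}$. Lemma 1 gives, for a constant $C$ independent of $C_1$,
$$\mathbb E\Delta(\widehat\pi_r)\le Cu\Big(\sqrt{2^{R-r}e_{r-1}}+2^{R-r}\Big)\le C\big(\sqrt{2C_1}+1\big)\,u\,2^{R-r}D^{2^{-r}}.$$
A sufficiently large $C_1$ closes the induction. ∎

### A.5 Upper bound in Theorem 3(b)

Each step below receives a fixed fraction of the budget.

**First round.** Use (5) with two sources to obtain a baseline with $\mathbb E\delta_{\rm b}\lesssim Ku$. On other records, run a ranking round in which $S$ consists of two independent uniform draws from $[K]_0$. Denote its order by $\preceq_1$ and its mixtures by $\widetilde c^{\,1}_l$. Put $\delta^1_l=\mathbb E[(\widetilde c^{\,1}_l-c_\star)^2\mid X]$. Since $\rho\ge K_+^{-2}$, Lemma 2 gives
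$$\mathbb E\sum_{l\preceq_1k^\star}\delta^1_l\lesssim Ku. \tag{6}$$

**Second round.** Let $\operatorname{rk}(k)\in[K_+]$ be the rank of $k$, and let $H_K=\sum_{i\le K_+}1/i$. Use the mixtures $\widetilde c^{\,1}_l$ with
$$\mathcal P_k=\{l:l\preceq_1k\},\qquad p_k=\frac1{2K_+}+\frac1{2H_K\operatorname{rk}(k)}.$$
Every $l\in\mathcal P$ has $1/p_l\le2H_K|\mathcal P|$. Therefore (3) gives
$$\Psi\le12H_K\sum_{l\preceq_1k^\star}\delta^1_l+8H_K\delta_{\rm b}.$$
So $\mathbb E\Psi\lesssim Ku\log K$, and Lemma 1 yields $\mathbb E\Delta(\widehat\pi)\lesssim u\sqrt{\log K}$. ∎

### A.6 Upper bound in Theorem 3(c)

**The first two rounds.** Run the procedure of A.5 with a third of the budget. It supplies (6) and a policy, which we take as the new baseline. By (G),
$$\mathbb E\delta_{\rm b}\lesssim u\sqrt{\log K}. \tag{7}$$

For each power of two $s\le K_+$, let $\mathcal B_s(x)$ contain the sources whose first rank lies in $[s,2s)$. These blocks are known after the first round. During the second round, spend another third of the budget on a new ranking round. Draw one source uniformly from $[K]_0$, and draw the other uniformly from its block.

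Denote the new order by $\preceq_2$, and define $\widetilde c^{\,2}_l$ and $\delta^2_l$ as before. Let $s^\star$ index the block containing $k^\star$. Pairs within $\mathcal B_s$ have probability at least $1/(K_+s)$, so Lemma 2 gives
$$\mathbb E\Big[\frac{K_+}{s^\star}\sum_{l\in\mathcal B_{s^\star},\ l\preceq_2k^\star}\delta^2_l\Big]\lesssim Ku. \tag{8}$$

**The third design.** Consider $k\in\mathcal B_s$, and let $h\le s$ be its position within that block under $\preceq_2$. Assign its panel and a mass $q_k$ as follows.

| Case | Condition | Panel and mixtures | $q_k$ |
|---|---|---|---|
| 1 | $s\le K_+^{3/4}$ | empty | $K_+^{-3/4}$ |
| 2 | $s>K_+^{3/4}$, $h\le s^2/K_+$ | $\{l:l\preceq_1k\}$, with $\widetilde c^{\,1}$ | $1/s$ |
| 3 | $s>K_+^{3/4}$, $h>s^2/K_+$ | $\{l\in\mathcal B_s:l\preceq_2k\}$, with $\widetilde c^{\,2}$ | $s/(K_+h)$ |

Case 1 has total mass at most $2$. Case 2 has total mass at most $\sum_ss/K_+\le2$. Case 3 has total mass at most
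$$\sum_s\frac s{K_+}\Big(1+\log\frac{K_+}s\Big)\lesssim1,$$
because $s$ ranges over powers of two. Hence
$$p_k=\frac1{2K_+}+\frac{q_k}{2\sum_lq_l}\gtrsim q_k.$$

**Bounding the second moment.** If $k^\star$ is in Case 1, then $\Psi\lesssim K^{3/4}\delta_{\rm b}$.

In Cases 2 and 3, $|\mathcal P|\ge\sqrt{K_+}$. Since $p_l\ge1/(2K_+)$, the second term of (3) is at most $8\sum_{l\in\mathcal P}\delta_l+8\sqrt{K_+}\,\delta_{\rm b}$. The factor $1/(|\mathcal P|p_{k^\star})$ in the first term is $O(1)$ in Case 2, where $|\mathcal P|\ge s^\star$. It is $O(K_+/s^\star)$ in Case 3, where $|\mathcal P|=h$.

Combining (6), (7) and (8),
$$\mathbb E\Psi\lesssim Ku+K^{3/4}u\sqrt{\log K}\lesssim Ku.$$
Lemma 1, with the last third of the budget, gives $\mathbb E\Delta(\widehat\pi)\lesssim u$. ∎

## B Lower Bounds

### B.1 Realizing costs with 0–1 loss

We use one expert and specify a cost vector $(c_0,\dots,c_K)\in[0,1]^{K+1}$ in which $c_0$ is a known constant. The shared uniform draw of Montreuil et al. (2026) turns this into a classification problem.

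Let $U$ be an independent uniform variable on $[0,1]$, and set $Z_k=\mathbf 1\{U\le c_k\}$. Take $Y=Z_0$ and $A^k=Y\oplus Z_k$. The expert predicts $0$ without advice and $A^k$ with source $k$. Its error is $Z_k$, and
$$\mathbb E[Z_k\mid X]=\mathbb E[c_k\mid X],\qquad\mathbb E[(Z_k-Z_l)^2\mid X]=\mathbb E[|c_k-c_l|\mid X].$$
A learner that sees the inputs and the requested $c_k$ can simulate this problem by drawing $U$ itself. It therefore suffices to prove lower bounds for such learners, and to check (1), (G) and (P) with absolute differences in place of squares.

### B.2 Problems with hidden keys

Let $d_0\le\dots\le d_{\bar r}$ have sum at most $d$. Draw independent uniform *keys* $\theta_r\in[M_r]$, where $M_r=\lfloor e^{d_r}\rfloor$.

An input consists of a *level* $\Lambda$, which may be constant, and tables $\mathsf T_0,\dots,\mathsf T_{\bar r}$. Table $r$ has $M_r$ identically distributed entries. The level and all entries are independent. Write
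$$\tau_r=\mathsf T_r(\theta_r),\qquad\tau=(\Lambda,\tau_0,\dots,\tau_{\bar r}).$$
Given the input, the costs have a law $P_\tau$ with a best source $a(\tau)$. The class $\mathcal H$ consists of the policies $\pi_\theta(X)=a(\tau)$.

Assume that every other source has excess mean cost at least $\epsilon(\tau)\ge0$, where $\epsilon$ does not depend on $\tau_{\bar r}$. Assume also that whenever $\epsilon>0$, two independent draws of $\tau_{\bar r}$, with the other coordinates fixed, give different values of $a(\tau)$ with probability at least $1/2$.

**Definition B.1 (Light function).** A function $f(\tau,S)\ge0$ is *light in key $r$* if, for every $S\subseteq[K]$ with $|S|\le m$ and all values of the other coordinates of $\tau$,
$$\mathbb E_{\tau_r}f(\tau,S)\le\frac{|S|\,d_r}{100\,Q},\qquad f\le\min\Big\{\frac{K^6d_r}{100\,Q},\frac1{200}\Big\}.$$

A *request plan* is a list $(S_t)_{t\le n}$ with $|S_t|\le m$ and $\sum_t|S_t|\le Q$. Fix all keys except $\theta_r$. A value $\vartheta\in[M_r]$ is *heavy* for $f$ and a plan if setting $\theta_r=\vartheta$ makes the sum of $f$ over the requested records exceed $0.03\,d_r$.

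**Lemma B.1 (Few heavy values).** *Let $f$ be light in key $r$. With probability at least $1-e^{-Q}$ over the inputs, every plan has at most $N=\lceil2K^6(1+\log(nK+1))\rceil$ heavy values.*

*Proof.* Condition on everything in the inputs except table $r$. Put $\Gamma=\min\{K^6,Q/(2d_r)\}$.

For a fixed plan and value, the variables $100Qf/(\Gamma d_r)$ are independent across records. They lie in $[0,1]$ and have total mean at most $Q/\Gamma$. The value is heavy when their sum exceeds $3Q/\Gamma$. Since $e^z\le1+(e-1)z$ on $[0,1]$, this has probability at most $e^{(e-4)Q/\Gamma}\le e^{-Q/\Gamma}$.

These events are independent across values, and $M_r\le e^{Q/(2\Gamma)}$. So the probability of at least $N$ heavy values is at most $e^{-NQ/(2\Gamma)}$. A union bound over at most $(nK+1)^Q$ plans completes the proof. ∎

For key $r$, choose a *comparison law* $P^r_\tau$ that does not depend on $\tau_r$. Let $\chi_r(\tau,S)$ be the $\chi^2$-divergence of the $S$-marginal of $P_\tau$ from that of $P^r_\tau$.

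**Proposition B.2 (The last key stays hidden).** *Suppose $\bar r\le K$ and $d_0\ge C\log(K\log n)$ for a large universal $C$. Assume one of the following.*

*(i) $\bar r=R$, and for $1\le r\le R$ we have $\chi_r\le f_r+g_r$, where $f_r$ is light in key $r-1$ and $g_r$ is light in key $r$.*

*(ii) $\bar r=0$, $R$ is arbitrary, and $\chi_0$ is light in key $0$.*

*Then every $(m,R)$-learner has $\mathbb E\Delta(\widehat\pi)\ge\frac18\mathbb E\epsilon(\tau)$, on average over the keys.*

*Proof.* We treat (i) first. The assumption on $d_0$ gives $N\le e^{d_0/4}$.

**A short list for each key.** For $r<R$, let $\mathcal L_r$ contain the values of key $r$ that are heavy for $f_{r+1}$ and the requests of rounds $1,\dots,r+1$.

For the last key, fix the other keys and let $\mu$ be the input law reweighted in proportion to $\epsilon$. Let $\mathcal L_R$ contain the values of $\theta_R$ for which $\mu(\widehat\pi\ne\pi_\theta)<1/4$. Policies with different last keys disagree with $\mu$-probability at least $1/2$, so $|\mathcal L_R|\le1$. If $\theta_R\notin\mathcal L_R$, then $\Delta(\widehat\pi)\ge\frac14\mathbb E\epsilon$. Since $\Delta\ge0$, it suffices to show $\Pr(\theta_R\in\mathcal L_R)\le1/2$.

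Each $\mathcal L_r$ is a function of the inputs, the learner's random seed, the keys other than $\theta_r$, and the answers in rounds $1,\dots,r$. In particular, $\mathcal L_0$ is independent of $\theta_0$. By Lemma B.1,
$$\Pr(\theta_0\in\mathcal L_0)\le N/M_0+e^{-Q}.$$
We claim that, for $1\le r\le R$,
$$\Pr(\theta_{r-1}\notin\mathcal L_{r-1},\ \theta_r\in\mathcal L_r)\le2e^{-d_r/3}+2e^{-Q}. \tag{9}$$

**Stopping the transcript.** Fix the seed, the other keys, and inputs on which Lemma B.1 holds for $g_r$ and, if $r<R$, for $f_{r+1}$. This discards probability at most $2e^{-Q}$ and leaves $\theta_r$ uniform.

Let $\mathbb P_\vartheta$ be the law of the answers in rounds $1,\dots,r$ when $\theta_r=\vartheta$. Let $\mathbb P^0$ be their law when the costs follow $P^r$. The latter does not depend on $\vartheta$.

For a given $\vartheta$, reveal the answers one record at a time, in round order. Stop just before the first record that would take the sum of $f_r+g_r$ above $0.06\,d_r$. This decision does not use that record's answers.

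Let $W$ be the stopped likelihood ratio of $\mathbb P_\vartheta$ to $\mathbb P^0$. Under $\mathbb P^0$, the squared likelihood ratio divided by the running product of the factors $1+\chi_r$ is a martingale with mean one. Hence $\mathbb E^0W^2\le e^{0.06d_r}$.

Let $E_\vartheta$ be the event that either

- the process stops, and the sum of $g_r$ including the stopping record exceeds $0.03\,d_r$; or
- the process does not stop, and $\vartheta\in\mathcal L_r$.

This event is determined by the stopped transcript. When $\theta_r=\vartheta$, it contains the event in (9), because $\theta_{r-1}\notin\mathcal L_{r-1}$ bounds the sum of $f_r$ by $0.03\,d_{r-1}\le0.03\,d_r$.

**Changing measure.** On $E_\vartheta$, the value $\vartheta$ is heavy for $g_r$ and the requests of the first $r$ rounds, or it belongs to $\mathcal L_r$. Each transcript has at most $2N$ such values. Thus $\sum_\vartheta\mathbb P^0(E_\vartheta)\le2N$. By Cauchy–Schwarz and Jensen's inequality,
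$$\frac1{M_r}\sum_\vartheta\mathbb P_\vartheta(E_\vartheta)\le\sqrt{e^{0.06d_r}\,\frac{2N}{M_r}}\le2e^{-d_r/3}.$$
This proves (9). Summing over $r$ and using $Q\ge d_0$ gives
$$\Pr(\theta_R\in\mathcal L_R)\le4(K+1)e^{-d_0/3}\le1/2.$$

In case (ii), apply the stopping argument once to the entire transcript. Take $f=0$, $g=\chi_0$, and the list of size at most one defined from $\widehat\pi$. ∎

Below, $\alpha>0$ is a sufficiently small universal constant. In every application, (2) supplies the required lower bound on $d_0$.

### B.3 A hidden pair of sources

For distinct $a,b\in[K]$ and $0<4\epsilon\le v\le1$, define the law $P(v,\epsilon,a,b)$ as follows. Always set $c_0=1/2$. With probability $1-v$, all costs equal $1/2$. Otherwise the record is *active*. The paid costs other than $c_a$ are then independent $\operatorname{Ber}(1/4)$ variables. The cost $c_a$ is $c_b$ times an independent $\operatorname{Ber}(1-\zeta)$ variable, where $\zeta=4\epsilon/v$.

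Source $a$ beats every other paid source by $\epsilon$ in mean, and it beats the reference by at least $v/4$. Moreover,
$$c_a\le c_b,\qquad\mathbb E|c_k-c_a|\le v/2\quad\text{for all }k\in[K]_0. \tag{10}$$

We use two comparison laws. The *mixed* law averages over the two orderings of $\{a,b\}$. The *independent* law makes all paid costs independent $\operatorname{Ber}(1/4)$ variables on active records. The $\chi^2$-divergences of the $S$-marginal are at most the following.

| Members of $\{a,b\}$ in $S$ | From the mixed law | From the independent law |
|---|---|---|
| none | $0$ | $0$ |
| one | $6\epsilon^2/v$ | $6\epsilon^2/v$ |
| both | $\epsilon$ | $v$ |

To verify this, note that each divergence is $v$ times its value on active records, where sources outside the pair contribute nothing. For one member, the Bernoulli formula gives at most $\zeta^2/3$ for either comparison. For both members, the outcomes $00,01,10,11$ of $(c_a,c_b)$ have probabilities $\frac34,\frac\zeta4,0,\frac{1-\zeta}4$. Their divergence from the mixed law is $\zeta/4$. Their divergence from the independent law is $\zeta^2/3+(1-\zeta)^2\le1$.

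Finally, a uniformly random pair meets $S$ with probability at most $2|S|/K$. It lies inside $S$ with probability at most $|S|m/K^2$.

### B.4 Lower bounds in Theorems 1, 3(a) and 3(c)

**Any number of sources.** Use one key with $d_0=d$, and let $\tau_0=(a,b)$ be a uniform ordered pair. Take $\epsilon=\alpha u$ and $v=4\epsilon$. Then $c_a=0$ on active records, so $c_a\le c_k$ for every paid source. Together with (10), this gives (1) and (P).

The divergence from the independent law is $(v/3)\mathbf 1\{a\in S\}$. It is light because $u/K=d/Q$. Proposition B.2(ii) gives $\mathfrak R_{\rm P}(m,R)\gtrsim u$ for all $m$ and $R$.

**One source.** Use the same key, with $v=\nu$ and $\epsilon=\alpha\sqrt{\nu u}$. Modify the law by setting $c_k=c_b$ for every paid $k\ne a$. Again (1) and (P) hold.

Single-source marginals are unchanged. Their divergence from the independent law is at most $6\alpha^2u\,\mathbf 1\{a\in S\}$, which is light. Thus $\mathfrak R_{\rm P}(1,R)\gtrsim\sqrt{\nu u}$.

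**One round.** Use two keys with $d_0=d_1=d/2$. Let $\tau_0$ be a uniform unordered pair, and let $\tau_1$ be a fair bit that selects $a$ from it. Take $v=\nu$ and $\epsilon=\alpha u\sqrt D$. Give all sources outside the pair the constant cost $1/2$. Conditions (1) and (P) follow from (10).

Compare with the mixed law, for which the table remains valid. Since $\epsilon^2/v\le\alpha^2u$ and $\epsilon\le\alpha\min\{1,uK/m\}$, the function $\chi_1$ is light in key $0$. Proposition B.2(i) gives $\mathfrak R_{\rm P}(m,1)\gtrsim u\sqrt D$.

Since $\mathfrak R_{\rm G}\ge\mathfrak R_{\rm P}$, these bounds also hold under (G). ∎

### B.5 Lower bound in Theorem 2

If $2^R>2\log_2K$, then $D^{2^{-R}}\le2$ and B.4 suffices. Assume otherwise.

**Construction.** Let $\Lambda=r$ with probability $w_r$, where $w_0=2^{-R}$ and $w_r=2^{r-R-1}$ for $1\le r\le R$. Put
$$d_r=w_rd,\qquad\epsilon_r=\alpha w_ruD^{2^{-r}},\qquad v_0=4\epsilon_0,\qquad v_r=8\epsilon_{r-1}\quad(r\ge1).$$
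Since $w_r\le2w_{r-1}$ and $1\le D\le\nu/u$, we have $4\epsilon_r\le v_r\le\nu$.

Each table entry consists of a fair bit and an independent uniform unordered pair of paid sources. At level $r$, use the pair in $\tau_{r-1}$, or $\{1,2\}$ if $r=0$. The bit in $\tau_r$ orders this pair as $(a,b)$. The costs follow $P(v_r,\epsilon_r,a,b)$. Take $\epsilon(\tau)=\epsilon_R\mathbf 1\{\Lambda=R\}$. Condition (1) follows from (10).

**The global condition.** Suppose $\theta'$ differs from $\theta$ exactly on the index set $I$. At a level $r\in I$, the policy $\pi_{\theta'}$ uses an independent bit. It therefore misses $a$ with probability at least $1/2$, and
$$\Delta(\pi_{\theta'})\ge\tfrac12\sum_{r\in I}w_r\epsilon_r.$$
At level $0$, and at levels with $r-1\notin I$, it chooses $a$ or $b$. Since $c_a\le c_b$, these levels contribute at most $\Delta(\pi_{\theta'})$ to $\mathbb E|c_{\pi_{\theta'}}-c_\star|$. By (10), a level with $r-1\in I$ contributes at most $w_rv_r/2\le8w_{r-1}\epsilon_{r-1}$. Hence
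$$\mathbb E|c_{\pi_{\theta'}}-c_\star|\le17\,\Delta(\pi_{\theta'}).$$

**The comparison laws.** Key $r$ affects only levels $r$ and $r+1$. Let $P^r$ be the mixed law at level $r$, the independent law at level $r+1$, and the true law elsewhere. Let $f_r$ and $g_r$ be the resulting divergences at levels $r$ and $r+1$, respectively, with $g_R=0$.

For $1\le r\le R$, the definitions give
$$\frac{\epsilon_r^2}{v_r}\le\frac{\alpha Kd_r}{Q},\qquad\epsilon_r\le\alpha\min\Big\{1,\frac{K^2d_r}{mQ}\Big\}.$$
Average $f_r$ over the pair in $\tau_{r-1}$, and average $g_r$ over the pair in $\tau_r$. The estimates of B.3 and the identity $v_{r+1}=8\epsilon_r$ yield
$$\mathbb E_{\tau_{r-1}}f_r\lesssim\frac{\alpha|S|d_{r-1}}Q,\qquad\mathbb E_{\tau_r}g_r\lesssim\frac{\alpha|S|d_r}Q,\qquad f_r+g_r\lesssim\epsilon_r.$$
For small $\alpha$, both functions are light in the required keys. Proposition B.2(i) gives
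$$\mathbb E\Delta(\widehat\pi)\ge\frac{w_R\epsilon_R}8=\frac\alpha{32}\,uD^{2^{-R}}.\qquad∎$$

### B.6 Lower bound in Theorem 3(b)

Let $m=2$, $\nu=1$ and $u\le K^{-3}$. By B.4, we may assume that $K$ exceeds a large constant. We hide the pair in one of logarithmically many blocks, so that the second round must divide its budget among them.

**Construction.** Let $s$ range over the powers of two in $[K^{1/2},K^{3/4}]$, and let $L\asymp\log K$ be their number. Divide $K$ *positions* into a block $B_s$ of size $s$ for each $s$, one *default* position, and remaining *dummy* positions. Put
$$v_s=\frac{\alpha Kus^2}{L},\qquad\epsilon_s=\frac{\alpha us^3}{\sqrt L}.$$
Then $\epsilon_s\le v_s\le\alpha s/K$.

A random *location* is a uniform pair of positions in $B_s$ with probability $s^{-3}$, for each $s$. With the remaining probability it is empty.

Use three keys with $d_r=d/3$.

- The entry $\tau_0$ contains a uniform bijection from paid sources to positions and an independent uniform $\omega_0\in\mathbb R/\mathbb Z$.
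- The entry $\tau_1$ is a uniform $\omega_1\in\mathbb R/\mathbb Z$. The location is a fixed function of $\omega_0+\omega_1$ with the law above.
- The entry $\tau_2$ is a fair bit that orders the located sources as $(a,b)$.

Averaging over either $\tau_0$ or $\tau_1$ therefore randomizes the location.

Let $\xi$ be an unobserved fair bit. Under the *background law*, the reference and the dummy sources cost $1$, and the default source costs $\xi$. Each source in $B_s$ independently copies $\xi$, changing $0$ to $1$ with probability $2v_s$ and $1$ to $0$ with probability $v_s$.

If the location is empty, use the background law, let $a(\tau)$ be the default source, and set $\epsilon(\tau)=0$. If it lies in $B_s$, set $\epsilon(\tau)=\epsilon_s$ and replace the two located costs by
$$c_b=\xi\,\mathbf 1\{U'>v_s\},\qquad c_a=\xi\,\mathbf 1\{U'>v_s+2\epsilon_s\},$$
where $U'$ is an independent uniform variable on $[0,1]$.

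**The pointwise condition.** Every source outside the located pair satisfies $\mathbb E|c_k-\xi|\le3\,\mathbb E[c_k-\xi]$. When the pair is present, $c_a\le c_b\le\xi$ and $\mathbb E[c_b-c_a]=\epsilon_s$. Thus every gap is at least $\epsilon(\tau)$, and the triangle inequality gives (P) with constant $3$.

**The first round does not reveal key 1.** Take $P^1$ to be the background law. Suppose the location lies in $B_s$ and $S$ meets it, since otherwise $\chi_1=0$.

The two laws can be coupled to agree except with probability $O(v_s)$. Hence each outcome probability on $S$ changes by $O(v_s)$. The background probabilities, and so the divergence, depend on the other member of $S$.

| Other member | Background probability of each possible outcome | $\chi_1$ |
|---|---|---|
| in $B_{s'}$ | $\gtrsim\max\{v_s,v_{s'}\}$ | $\lesssim v_s\min\{1,(s/s')^2\}$ |
| default | $\gtrsim v_s$ | $\lesssim v_s$ |
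| dummy or absent | $\gtrsim1$ | $\lesssim v_s^2$ |

Summing the last column over all positions of the other member gives $O(sv_s+Kv_s^2)=O(sv_s)$. Under a random $\tau_0$, the positions of $S$ are uniform and independent of the location. Therefore, for $|S|\in\{1,2\}$,
$$\mathbb E_{\tau_0}\chi_1\lesssim\frac1{K^2}\sum_ss^{-3}\cdot sv_s=\frac{\alpha u}K=\frac{\alpha d}Q.$$

**The second round does not reveal key 2.** Let $P^2$ average over the two orderings of the located pair. If $S$ contains exactly one member, then $\chi_2\lesssim\epsilon_s^2/v_s$. This follows by also revealing $\xi$, which can only increase the divergence, and applying the Bernoulli formula. If $S$ contains both members, then $\chi_2=\epsilon_s$.

Fix $\tau_0$ and average over $\tau_1$. A source in $B_s$ belongs to the located pair with probability $2s^{-4}$. Two given sources in $B_s$ form that pair with probability at most $4s^{-5}$. Each requested source lies in at most one block, so
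$$\mathbb E_{\tau_1}\chi_2\lesssim\max_s\Big(\frac{\epsilon_s^2}{s^4v_s}+\frac{\epsilon_s}{s^5}\Big)\le\max_s\Big(\frac{\alpha u}K+\frac{\alpha u}{s^2}\Big)\le\frac{2\alpha d}Q.$$

**Conclusion.** Both divergences are $O(\max_sv_s)$, and $\max_sv_s\le\alpha\min\{1,K^4d/Q\}$. For small $\alpha$, the function $\chi_1$ is therefore light in key $0$, and $\chi_2$ is light in key $1$. Proposition B.2(i), with $g_1=g_2=0$, gives
$$\mathbb E\Delta(\widehat\pi)\ge\frac18\sum_ss^{-3}\epsilon_s=\frac\alpha8\,u\sqrt L\gtrsim u\sqrt{\log K}.\qquad∎$$
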